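# High-Dimensional Dynamic Pricing under Endogenous Non-Stationarity: The Regret Frontier When Change-Points React to the Seller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices a product for $T$ consumers whose demand follows a high-dimensional generalized linear model (GLM) with an unknown number $\Upsilon$ of change-points. When the changes are fixed in advance, regret of order $\sqrt{\Upsilon T}$ is attainable without knowing $\Upsilon$. We let the changes respond to the firm's own prices and sales after a reaction time of $\ell$ periods, and determine every achievable regret guarantee up to logarithmic factors. For Gaussian, logistic and Poisson demand, a policy with regret $B$ in stationary markets must suffer
$$B+\sqrt{\Upsilon T}+\min\{\Upsilon T/B,\ T/\sqrt{B\ell}\},$$
and one polynomial-time policy attains this for all $\Upsilon$ at once. It needs no condition on sparsity, covariate distribution, change size or spacing. Not knowing $\Upsilon$ therefore costs a factor $\max\{1,(\sqrt T/\ell)^{1/7}\}$. For a linear purchase probability and immediate reaction we find a strictly worse frontier, also with matching bounds. There, order $T^{3/4}$ changes can impose linear regret on any policy that is optimal under stationarity.

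## 1. Introduction

A firm learns its demand curve by charging prices it believes to be wrong. If demand can shift, these experiments can never stop, and their right frequency depends on how often shifts occur. Zhao, Jiang, Yu and Chen (2023) handle an unknown number of shifts by monitoring a high-dimensional GLM for change-points and accelerating exploration after each detection. Under a spacing condition, their regret is $O(s\sqrt{\Upsilon T}\log(Td))$, where $d$ is the dimension and $s$ the sparsity. Jiang and Zhao (2026) obtain the $\sqrt{\Upsilon T}$ scaling without a spacing condition. Both papers fix the parameter sequence before selling begins.

Many shifts, however, are provoked by the seller. When a lender tests new rates, a rival may reprice. A run of strong sales may attract an entrant. The timing of a change is then correlated with the data used to detect it, as in econometric models of endogenous regime switching (Kim et al. 2008, Chang et al. 2017).

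We ask what a seller can guarantee in such a market. We keep the demand model of Zhao et al. (2023), but allow the parameter at time $t$ to depend on all prices and sales up to time $t-\ell$. Their setting is the case $\ell=T$.

### 1.1 List of Contributions

- **The regret frontier.** Theorems 1 and 2 characterize the achievable trade-offs between regret without changes and regret with $\Upsilon$ changes. They cover every reaction time for Gaussian, logistic and Poisson demand. Up to logarithmic factors, adaptation to $\Upsilon$ is free if and only if $\ell\ge\sqrt T$.

- **Acceleration without locating changes.** Our policy estimates its cumulative squared error by quadratic statistics. A large value certifies that many changes have occurred, even if none can be detected individually. For logistic demand and $\ell=1$, the statistic exploits the fact that a mixture of GLMs with different slopes is not a GLM.

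- **Invisible changes.** For a linear purchase probability, we construct a market that switches just often enough to cancel the evidence in the seller's data. This gives a second frontier, which our policy also attains.

The table shows the best regret of a policy whose stationary regret is of order $\sqrt T$, ignoring logarithms.

| Environment | $1\le\Upsilon\le T^{1/4}$ | $T^{1/4}\le\Upsilon\le T^{1/2}$ | $T^{1/2}\le\Upsilon\le T^{3/4}$ | $\Upsilon\ge T^{3/4}$ |
|---|---|---|---|---|
| Pricing, $\ell\ge\sqrt T$ | $\sqrt{\Upsilon T}$ | $\sqrt{\Upsilon T}$ | $\sqrt{\Upsilon T}$ | $\sqrt{\Upsilon T}$ |
| Gaussian, logistic or Poisson, $\ell=1$ | $\Upsilon\sqrt T$ | $T^{3/4}$ | $\sqrt{\Upsilon T}$ | $\sqrt{\Upsilon T}$ |
| Linear purchase probability, $\ell=1$ | $\Upsilon\sqrt T$ | $\sqrt\Upsilon\,T^{5/8}$ | $\sqrt\Upsilon\,T^{5/8}$ | $T$ |
| Finite-armed bandit, $\ell=1$ (Marinov and Zimmert 2021) | $\Upsilon\sqrt T$ | $\Upsilon\sqrt T$ | $T$ | $T$ |

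Section 2 formulates the problem, Section 3 gives the algorithm, Section 4 states the bounds and Section 5 concludes. The remaining proofs are in the Appendix.

### 1.2 Related Literature

**Dynamic pricing with demand learning.** The $\sqrt T$ cost of an uninformative price is due to Broder and Rusmevichientong (2012). Besbes and Zeevi (2011) and Keskin and Zeevi (2017) study exogenous changes without covariates. Jiang and Zhao (2026) prove the rate $\sqrt{d\Upsilon T}$ for exogenous changes and i.i.d. covariates, in a model where price sensitivity also depends on the covariates. Using random price shocks to separate the price effect from baseline demand goes back to Nambiar et al. (2019); see also Bu et al. (2022) and Chai et al. (2024).

**Statistical change-point detection.** Moustakides (2008) discusses a single change whose time depends on the observations. Gafni et al. (2026) track a piecewise constant mean without detectability conditions. Quadratic tests and sparse mixture lower bounds are classical for exogenous signals (Ingster and Suslina 2003). In our problem, the design and the signal react to each other.

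**Switching bandit problem.** Random exploration at several scales adapts to an unknown number of exogenous changes (Auer et al. 2019, Wei and Luo 2021). The closest work on adaptive adversaries is Marinov and Zimmert (2021); see also Qian and Wei (2026). For finitely many arms, stationary regret $B$ forces regret $\min\{\Upsilon T/B,T\}$, which a fixed exploration rate already attains. In pricing, this formula holds only up to a threshold, beyond which a policy can do polynomially better. One of our lower bounds borrows Marinov and Zimmert's device of ending a regime once the learner has gathered a fixed amount of information about it.

**Notation.** Let $T\ge4$ and $L=\log(Td)$. Positive constants $c,C$ depend only on the demand family and the constants in the assumptions, and may change between lines. We write $a\lesssim b$ for $a\le CL^Cb$. The symbol $[x]_a$ denotes $x$ clipped to $[-a,a]$.

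## 2. Problem Formulation

### 2.1 Model Setup

In period $t$ the seller sees $z_t\in\mathbb R^{d-1}$, posts $p_t\in[p_l,p_u]\subset(0,\infty)$ and observes demand $y_t$. Write $x_t=(z_t^\top,p_t)^\top$ and $\theta_t=(\alpha_t^\top,\beta_t)^\top$. Given everything earlier, $y_t$ has law $Q(\cdot\mid x_t^\top\theta_t)$, where $Q(\cdot\mid v)$ has known mean $g(v)$. Expected revenue is $r_t(p)=p\,g(z_t^\top\alpha_t+\beta_tp)$.

**Assumption 1.** The following hold with known positive constants.

(i) $\|z_t\|_\infty\le C_b$, $\|\theta_t\|_1\le C_\theta$ and $\beta_t\le-c_\beta$.

(ii) The function $g$ is smooth and $g'>0$. For $|v|\le\bar v:=2C_\theta\max(C_b,p_u)$ and $y\sim Q(\cdot\mid v)$, we have $\mathbb E\exp\{|y-g(v)|/C_y\}\le2$.

(iii) Some $p_t^*\in[p_l+w,p_u-w]$ satisfies $r_t'(p)(p_t^*-p)\ge c_r(p-p_t^*)^2$ for all $p\in[p_l,p_u]$.

Part (iii) implies
$$c(p-p_t^*)^2\le r_t(p_t^*)-r_t(p)\le C(p-p_t^*)^2.\tag{1}$$
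For linear, logistic and exponential $g$, it holds whenever the unconstrained optimal price lies in $[p_l+w,p_u-w]$. Indeed, with $v=z_t^\top\alpha_t+\beta_tp$, we have $r_t'(p)=g'(v)\{g(v)/g'(v)+\beta_tp\}$, and $g/g'$ is nondecreasing.

**Market evolution.** A *market with reaction time $\ell$* chooses $(z_t,\theta_t)$, subject to Assumption 1, as a function of a private random seed and of $(p_i,y_i)_{i\le t-\ell}$. Let $\mathcal M_\ell(\Upsilon)$ contain those markets in which $\theta_t\ne\theta_{t+1}$ for at most $\Upsilon$ values of $t$ on every path. Covariates may change freely.

We treat three cases.

- **Case I:** $\ell\ge2$.
- **Case II:** $\ell=1$, and either (a) $g(v)=v$ and demand has a known constant variance $\sigma_y^2$, or (b) $g''$ and $g'''$ have no common zero.
- **Case III:** $\ell=1$ and $g(v)=v$, with no further knowledge of $Q$.

Gaussian demand satisfies II(a). Logistic and Poisson demand satisfy II(b).

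### 2.2 Pricing Policies and Performance Metric

A policy $\pi$ chooses $p_t$ from $z_t$, past observations and private randomness. It knows $T$ and $\ell$, but not $\Upsilon$. Since $\mathcal M_\ell$ shrinks as $\ell$ grows, any lower bound on the reaction time may serve as $\ell$. The worst-case regret is
$$R^\pi_\ell(\Upsilon)=\sup_{\mathcal M_\ell(\Upsilon)}\mathbb E\sum_{t=1}^T\{r_t(p_t^*)-r_t(p_t)\},\qquad0\le\Upsilon<T.$$
The benchmark prices optimally along the realized parameter path.

## 3. The Audit-Accelerated Dynamic Pricing Algorithm

### 3.1 Algorithm Description

The audit-accelerated dynamic pricing (AADP) algorithm has three parts. A *forecaster* $\tilde\theta_t$ predicts the level of demand. A *tracker* $b_t$ estimates the slope $\beta_t$. An *audit* decides when to raise the exploration rate $\rho$. An *epoch* is a maximal stretch of periods with the same $\rho$.

**Algorithm 1 (AADP).** The inputs are $T$, $\ell$, a budget $B\in[\sqrt T,T]$ and $\lambda=c_\lambda L$, where $c_\lambda$ is a large constant. Start with $\rho=B/T$ and $b_1=-c_\beta$. In period $t$, draw independent uniform $\chi_t\in\{0,1\}$ and $\xi_t\in\{-1,1\}$.

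- **A. Reference price.** Put $m_t(p)=(z_t^\top,p)\tilde\theta_t$ and $G_t(p)=g(m_t(p))+b_tp\,g'(m_t(p))$. Choose $\bar p_t\in[p_l+w,p_u-w]$ with $G_t(\bar p_t)(p-\bar p_t)\le0$ for all $p$ in this interval. An endpoint or a root of $G_t$ qualifies. Write $m_t=m_t(\bar p_t)$.
- **B. Learning.** If $\chi_t=1$, post $\bar p_t+w\sqrt\rho\,\xi_t$. Only these periods supply demand data to the forecaster and tracker.
- **C. Auditing.** If $\chi_t=0$, post $\bar p_t$, unless the audit requests a test price, called a *probe*.
- **D. Acceleration.** If $\rho<1$ and the audit raises an alarm, set $\rho\leftarrow\min(2\rho,1)$ and start a new epoch.

**Forecaster.** Let $\nabla_t=\chi_t\{g(x_t^\top\tilde\theta_t)-y_t\}x_t$, replaced by zero if $\|\nabla_t\|_\infty>\lambda/(2C_\theta)$. For each of the $2d$ vertices $\vartheta$ of the $\ell_1$ ball of radius $C_\theta$, put $\phi_t(\vartheta)=\nabla_t^\top(\tilde\theta_t-\vartheta)/\lambda\in[-1,1]$. Then $\tilde\theta_t$ is the average of the vertices with weights proportional to
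$$\sum_\gamma\sum_{i\le t}\gamma\prod_{j=i}^{t-1}\{1+\gamma\phi_j(\vartheta)\},\qquad\gamma\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}.\tag{2}$$
This is a standard strongly adaptive scheme (Gaillard et al. 2014, Daniely et al. 2015).

**Tracker.** Let $a_-$ and $a_+$ be the minimum and maximum of $wg'/2$ on $[-\bar v,\bar v]$, and put
$$W_t=\chi_t\xi_t\{y_t-g(m_t+b_tw\sqrt\rho\,\xi_t)\}.$$
After period $t$, consider the intervals $I$ in the current epoch that end at $t$ and begin after the last update. If some satisfy $|\sum_IW_i|>\lambda\sqrt{|I|}$, take the shortest and update
$$b_{t+1}=\operatorname{Proj}_{[-C_\theta,-c_\beta]}\Big(b_t+\frac{\sum_IW_i}{2a_+\sqrt\rho\,|I|}\Big).$$
Otherwise set $b_{t+1}=b_t$. All steps of the algorithm take time polynomial in $T$ and $d$.

### 3.2 The Audit Subroutine

The audit restarts in each epoch. For each length $n$ that it uses, it cuts time into consecutive *blocks* of $n$ periods. Its statistics use completed blocks only.

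**Audit I (Case I).** Let $n_*$ be the largest power of two not exceeding $\min(\ell,\sqrt T)$. For $n=2,4,\dots,n_*$, select each block independently with probability $\rho$. If $\chi_t=0$ and $t$ lies in a selected block, probe at $\bar p_t+w\xi_t$. Put
$$V_t=(1-\chi_t)\xi_t\{y_t-g(m_t+b_tw\xi_t)\}.$$
For a block $I$, let $S'$ and $S''$ be the sums of $V_t/\sqrt n$ over its two halves. Raise an alarm if, for some $n$,
$$\#\{\text{selected blocks with }|S'+S''|>\lambda\}>\rho^2T.\tag{3}$$
For $n=n_*$, put $U_I=[S']_{\lambda^2}[S'']_{\lambda^2}$. Also raise an alarm if
$$\sum_{I\text{ selected}}U_I>\rho^2T+\lambda^5\sqrt k,\tag{4}$$
where $k$ is the number of terms in the sum.

**Audit II (Case II).** Select blocks of length one with probability $\rho$, and apply (4) with $U_{\{t\}}=(1-\chi_t)[X_t]_{\lambda^4}$.

- In II(a), probe at $\bar p_t+w\xi_t$ and let $X_t=(y_t-m_t-b_tw\xi_t)^2-\sigma_y^2$.
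- In II(b), draw $j$ uniformly from $\{0,1,2,3\}$, probe at $\bar p_t+jh$, and let $X_t=4c_j\{y_t-g(m_t+jhb_t)\}$. Appendix C.3 gives the constant $h$ and the weights $c_j=c_j(m_t,b_t)$.

**Audit III (Case III).** Make no probes. For each power of two $2\le n\le2/\rho$, let $S'$ and $S''$ be the half-block sums of $W_t/\sqrt n$. Raise an alarm if, for some $n$,
$$\sum_IS'S''>\rho^2T+\lambda^2\sqrt{T/n}.\tag{5}$$

To state the guarantee, define the level error and the slope error by
$$e_t=z_t^\top\alpha_t+\beta_t\bar p_t-m_t,\qquad\delta_t=\beta_t-b_t.$$
Let $F=\sum_{t\le T}e_t^2$, and let $D$ be the sum of $\delta_t^2$ over a given epoch. Let $N$ be one plus the realized number of change-points. Put
$$H(\rho)=\begin{cases}\sqrt{T/(\rho\ell)}&\text{in Cases I and II},\\ N^{1/2}T^{1/4}\rho^{-3/4}+N\rho^{-1/2}&\text{in Case III}.\end{cases}$$

**Proposition 1.** *Under Assumption 1, with probability at least $1-1/T$, we have $F\lesssim\sqrt{NT}$ and every epoch satisfies the following.*

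*(i) $D\lesssim N/\rho+\sqrt{NT}$, and the number of probes is $\lesssim\rho T$.*

*(ii) If the epoch ends in an alarm, then $\rho^2T\lesssim N$.*

*(iii) $D\lesssim\rho T+\sqrt{NT}+H(\rho)$.*

Part (ii) says that an alarm certifies enough changes to justify more exploration. Part (iii) limits the error that can accumulate without an alarm.

## 4. Theoretical Guarantees of the AADP Algorithm

### 4.1 Regret Analysis of AADP

Define
$$\Phi_\ell(B,\Upsilon)=B+\sqrt{\Upsilon T}+\min\Big\{\frac{\Upsilon T}B,\ \frac T{\sqrt{B\ell}}\Big\},$$
$$\Phi_{\rm lin}(B,\Upsilon)=B+\sqrt{\Upsilon T}+\min\Big\{\frac{\Upsilon T}B,\ \frac{\sqrt\Upsilon\,T}{B^{3/4}}+\Upsilon\sqrt{\frac TB},\ T\Big\}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $\pi$ be AADP with $B\in[\sqrt T,T]$. Simultaneously for all $\Upsilon$,*
$$R^\pi_\ell(\Upsilon)\lesssim\Phi_\ell(B,\Upsilon)\ \text{ in Cases I and II},\qquad R^\pi_1(\Upsilon)\lesssim\Phi_{\rm lin}(B,\Upsilon)\ \text{ in Case III}.$$

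If $\Upsilon$ is known, the choice $B=\sqrt{(\Upsilon+1)T}$ gives regret $\lesssim\sqrt{(\Upsilon+1)T}$ for every reaction time. If $\ell\ge\sqrt T$, the choice $B=\sqrt T$ gives the same rate without knowing $\Upsilon$. Sparsity does not appear, because the $\ell_1$ bound in Assumption 1, which Zhao et al. (2023) also impose, suffices for the forecaster.

**Proof of Theorem 1.** Regret is always at most $CT$, so we may work on the event of Proposition 1.

**Step 1: Regret in one period.** We have $|r_t'(\bar p_t)-G_t(\bar p_t)|\le C(|e_t|+|\delta_t|)$ and $G_t(\bar p_t)(p_t^*-\bar p_t)\le0$. Assumption 1(iii) gives $|\bar p_t-p_t^*|\le C(|e_t|+|\delta_t|)$. By (1), the regret in period $t$ is at most $C(e_t^2+\delta_t^2+\rho+\mathbb 1\{\text{probe}\})$.

**Step 2: The exploration rate.** Each epoch after the first follows an alarm at a rate of at least $\rho/2$. By Proposition 1(ii), every epoch has $\rho T\lesssim B+\sqrt{NT}$.

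**Step 3: Summing over epochs.** There are $O(\log T)$ epochs, each with $\rho\ge B/T$. By parts (i) and (iii), the total regret is
$$\lesssim B+\sqrt{NT}+\min\{NT/B,\ H(B/T)\}.$$
If $\Upsilon\ge1$, use $N\le2\Upsilon$. If $\Upsilon=0$, use $T/B\le\sqrt T\le B$. ∎

### 4.2 Minimax Lower Bounds on the Regret

The lower bounds need a non-degenerate model.

**Assumption 2.** For $z_t\equiv(1,0,\dots,0)^\top$, all intercepts and slopes in a neighborhood of some $(\alpha^0,\beta^0)$ satisfy Assumption 1. On the resulting range of linear predictors, $\chi^2\big(Q(\cdot\mid v')\,\|\,Q(\cdot\mid v)\big)\le C(v-v')^2$.

The divergence condition holds for canonical GLMs. It also holds in the *linear probability model*, where $y_t$ is Bernoulli with mean $x_t^\top\theta_t$ bounded away from $0$ and $1$. An example is a neighborhood of the demand curve $1-p/2$ on $[1/2,3/2]$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $1\le\ell\le T$. For any policy $\pi$, put $B=R^\pi_\ell(0)$. Then $B\ge c\sqrt T$, and for all $0\le\Upsilon<T$,*
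$$R^\pi_\ell(\Upsilon)\ge c\,\Phi_\ell(B,\Upsilon).$$
*In the linear probability model with $\ell=1$, moreover, $R^\pi_1(\Upsilon)\ge c\,\Phi_{\rm lin}(B,\Upsilon)$.*

These bounds lose no logarithmic factor and hold even if the policy knows $Q$. In Cases I and II and in the linear probability model, every policy is therefore matched by some version of AADP for all $\Upsilon$ at once, up to logarithms.

**Corollary 1.** *Under Assumptions 1 and 2, and up to factors $CL^C$,*
$$\inf_\pi\max_{0\le\Upsilon<T}\frac{R^\pi_\ell(\Upsilon)}{\sqrt{(\Upsilon+1)T}}=\begin{cases}\max\{1,(\sqrt T/\ell)^{1/7}\}&\text{in Cases I and II},\\ T^{1/10}&\text{in the linear probability model with }\ell=1.\end{cases}$$

**A Sketch of Proofs.** Both reactive markets rotate the demand curve about a price that is optimal before the rotation, so that only experiments carry information.

The first market splits the seller's experiments into about $M$ spells, each with a bounded amount of information, and rotates the curve in about $\sqrt M$ of them. Their combined effect is comparable to the sampling error. The reaction time forces $M\le B/\ell$, and the limit on changes forces $M\le\Upsilon^2$.

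The second market computes the seller's posterior for the direction of rotation. Whenever that posterior drifts, the market restores the prior with the smallest possible probability of switching. By linearity, opposite rotations then nearly cancel in the seller's data. The construction combines the lazy coupling of Geulen et al. (2010) with concealment in the spirit of Kyle (1985).

Neither market need satisfy the spacing condition of Zhao et al. (2023), so their theorem is not contradicted.

## 5. Conclusion and Discussion

Endogenous changes do not raise the minimax regret when their number is known. They do limit the seller's ability to learn that number. The reaction time determines how severe the limit is, and under immediate reaction the demand family matters as well.

We have not optimized logarithmic factors or tested the policy numerically. Our benchmark does not credit a seller for steering the market. We leave open adaptation to an unknown $\ell$, and the frontier when price sensitivity depends on the covariates.

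---

# Appendix

Sections A–C prove Proposition 1. Section D proves Theorem 2 and Corollary 1.

## A. Preliminaries

**Lemma EC.1.** *Consider a filtration with at most $T$ steps, and write $\mathbb E_{t-1}$ for conditional expectation.*

*(i) Let $\zeta_t$ be martingale differences with $\mathbb E_{t-1}e^{|\zeta_t|/C}\le2$, let $c_t$ be predictable, and fix $V>0$. With probability at least $1-T^{-10}$, every interval $I$ with $\sum_Ic_t^2\le V^2$ has $|\sum_Ic_t\zeta_t|\le CLV$.*

*(ii) Let $X_t\in[0,M]$ be adapted and let $x>0$. Each of the following holds over all initial intervals with probability at least $1-e^{-x}$:*
$$\sum X_t\le2\sum\mathbb E_{t-1}X_t+Mx,\qquad\sum\mathbb E_{t-1}X_t\le2\sum X_t+2Mx.$$

**Proof.** For (i), replace $c_t$ by $c_t\mathbb 1\{|c_t|\le V\}$. Then $\mathbb E_{t-1}\exp(\pm c\,c_t\zeta_t/V)\le\exp(c_t^2/V^2)$ for a small constant $c$. Apply Markov's inequality to the resulting supermartingales and take a union bound over intervals. For (ii), use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, together with Ville's inequality. ∎

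To analyze an epoch, condition on the market's seed and the history before the epoch. Let the algorithm continue to time $T$ with alarms ignored. The actual epoch is an initial part of this continuation, so bounds that are uniform over initial parts apply to it.

Sections B and C invoke Lemma EC.1 at most $T^8$ times, with $x=10L$ in part (ii). We work on the intersection of these events. All sums over periods or blocks refer to the actual epoch unless stated otherwise. Write $D(I)=\sum_I\delta_t^2$ and $F(I)=\sum_Ie_t^2$. We often use $1/\rho\le\sqrt T\le\rho T$.

At the price $\bar p_t+w\eta\xi_t$, with $0<\eta\le1$, averaging over $\xi_t$ and $y_t$ gives
$$\mathbb E\big[\xi_t\{y_t-g(m_t+b_tw\eta\xi_t)\}\big]=2\eta(a_t\delta_t+\nu_t),\qquad a_t\in[a_-,a_+],\quad|\nu_t|\le C|e_t|.\tag{EC.1}$$
Indeed, the left side is $\Gamma(m_t+e_t,\beta_t)-\Gamma(m_t,b_t)$, where $\Gamma(v,\beta)=\{g(v+\beta w\eta)-g(v-\beta w\eta)\}/2$. Its derivatives satisfy $\partial_\beta\Gamma\in[2\eta a_-,2\eta a_+]$ and $|\partial_v\Gamma|\le C\eta$. If $g(v)=v$, then $a_t=w/2$ and $\nu_t=0$.

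## B. The Forecaster and the Tracker

**Lemma EC.2.** $F\lesssim\sqrt{NT}$.

**Proof.** Assign to $(i,\gamma,\vartheta)$ the weight $\prod_{j=i}^{t-1}\{1+\gamma\phi_j(\vartheta)\}$, with empty products equal to one. By (2), the total weight does not change with $t$. Hence every weight is at most $2dT\lceil\log_2T\rceil$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every interval $I$ satisfies
$$\sum_I\phi_t(\vartheta)\le\min_\gamma\{CL/\gamma+\gamma|I|\}\lesssim\sqrt{|I|}.$$
On each stationary segment, $\theta_t$ is a fixed convex combination of vertices. Summing over the $N$ segments gives, on every path,
$$\sum_{t\le T}\nabla_t^\top(\tilde\theta_t-\theta_t)\lesssim\sqrt{NT}.$$

By Lemma EC.1(i), every demand is within $CL$ of its mean, so no gradient is replaced by zero. Before replacement, the $t$th term has conditional mean at least $c\,\mathbb E_{\xi_t}\{x_t^\top(\tilde\theta_t-\theta_t)\}^2\ge ce_t^2$, where $x_t$ uses the learning price. The centered terms sum to $\lesssim\sqrt T$ in absolute value, again by Lemma EC.1(i). ∎

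Cut the epoch after every change-point and every update of $b_t$. Call the pieces *runs*, and let $K$ be their number. The error $\delta_t$ is constant on each run.

**Lemma EC.3.** *$K+\rho D\lesssim N+\rho F$. If $g(v)=v$, then $K+\rho D\lesssim N$.*

**Proof.** By (EC.1) and Lemma EC.1(i), every interval in the epoch satisfies
$$\Big|\sum_I\{W_t-\sqrt\rho(a_t\delta_t+\nu_t)\}\Big|\le\lambda\sqrt{|I|}/4.\tag{EC.2}$$

The intervals that trigger updates are disjoint. Call an update *clean* if $\theta_t$ is constant on its interval $I$ and $\rho\sum_I\nu_t^2\le\lambda^2/16$. At most $N+16\rho\sum\nu_t^2$ updates are not clean.

For a clean update, write $S=\sum_IW_t$. Then $|S-\sqrt\rho\,\delta\sum_Ia_t|\le\lambda\sqrt{|I|}/2<|S|/2$. It follows that $|\delta|\ge c/\sqrt T$, and that the step before projection is $\delta$ times a number in $[a_-/(3a_+),1]$. So $|\delta|$ shrinks by a constant factor. At most $CL$ clean updates can therefore occur without an intervening change-point or unclean update. Hence $K\lesssim N+\rho\sum\nu_t^2$.

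Let $I$ be a run with its last period removed. It triggered no update, so (EC.2) gives $\rho\delta^2|I|\le C(\lambda^2+\rho\sum_I\nu_t^2)$. Sum over runs. Finally, $\sum\nu_t^2\le CF$, and $\nu_t=0$ for linear $g$. ∎

Lemmas EC.2 and EC.3 give the bound on $D$ in Proposition 1(i), and also part (iii) when $\rho=1$. They further show that $K+F\lesssim\sqrt{NT}$.

For part (ii), it suffices to prove that an alarm implies
$$\rho^2T\lesssim\rho(D+F)+K.\tag{EC.3}$$
Indeed, the right side is $\lesssim N+\sqrt{N\rho^2T}$, which yields $\rho^2T\lesssim N$.

## C. Analysis of the Audits

Call a block *broken* if it is not contained in one run. At each length, at most $K$ blocks are broken and at most one is incomplete.

### C.1 Sampled Blocks

In Cases I and II, generate a probe response in every period with $\chi_t=0$. If no probe is made, this response is hypothetical and nobody observes it. The statistics $V_t$, $X_t$ and $U_I$ are then defined for all blocks.

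Fix a block $I$ of length $n\le\ell$. Let $\mathcal C_I$ be generated by the market's seed, the history before $I$, the coins $(\chi_t)_{t\in I}$, and the data from the learning periods of $I$.

The reaction time ensures that $(z_t,\theta_t)_{t\in I}$ is determined before $I$ begins. The forecaster and tracker ignore probes. Hence $(\bar p_t,m_t,b_t,e_t,\delta_t)_{t\in I}$ is $\mathcal C_I$-measurable. Given $\mathcal C_I$, the probe statistics of different periods in $I$ are independent. The selection indicator $s_I$ is Bernoulli$(\rho)$ and independent of both $\mathcal C_I$ and these statistics.

For any block variable $Y_I\in[0,\lambda^4]$ determined by $\mathcal C_I$ and the probe statistics, Lemma EC.1(ii) therefore gives
$$\sum s_IY_I\lesssim\rho\sum Y_I+1,\qquad\rho\sum Y_I\lesssim\sum s_IY_I+1.\tag{EC.4}$$
In particular, $k=\sum s_I\lesssim\rho T/n$, because $n\le\sqrt T\le\rho T$. This proves the bound on probes in Proposition 1(i). From now on assume $\rho<1$.

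**Lemma EC.4.** *Put $\bar U_I=\mathbb E[U_I\mid\mathcal C_I]$, and suppose $|\bar U_I|\lesssim D(I)+F(I)+1/T$. Then an alarm from (4) implies (EC.3). If also $\bar U_I\ge P_I-R_I$ with $P_I,R_I\ge0$, then, whether or not an alarm occurs,*
$$\sum P_I\lesssim\sum R_I+\rho T+\sqrt{T/(\rho n)}.$$

**Proof.** Since $|U_I|\le\lambda^4$, Lemma EC.1(i) gives $|\sum s_I(U_I-\bar U_I)|\le\lambda^5\sqrt k$. An alarm thus implies $\sum s_I|\bar U_I|>\rho^2T$, and (EC.4) yields (EC.3).

The sum in (4) can overshoot its threshold only through its last term. Hence $\sum s_I\bar U_I\lesssim\rho^2T+\sqrt k$. Applying (EC.4) to the positive and negative parts of $\bar U_I$ gives
$$\sum\bar U_I^+\lesssim\sum\bar U_I^-+\rho T+\sqrt{T/(\rho n)}.$$
Now use $\bar U_I^-\le R_I$ and $P_I\le\bar U_I^++R_I$. ∎

### C.2 Audit I

Let $M'$ and $M''$ be the means of $S'$ and $S''$ given $\mathcal C_I$. By (EC.1) with $\eta=1$,
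$$M'=\frac2{\sqrt n}\sum_{\text{first half}}(1-\chi_t)(a_t\delta_t+\nu_t),\qquad M'^2+M''^2\le C\{D(I)+F(I)\}.\tag{EC.5}$$
Both $|S'-M'|$ and $|S''-M''|$ are at most $\lambda/4$.

Let $\delta_I$ be the slope error in the first period of $I$, which is determined before $I$ begins. Let $\iota_I$ indicate that, in each half of $I$, at least half the periods have $\chi_t=0$. Given the past, $\iota_I=1$ with probability at least $1/4$.

**Step 1: Alarms from (3).** Call any block, selected or not, *flagged* if $|S'+S''|>\lambda$. By (EC.5), a flagged block has $D(I)+F(I)\ge1$. There are thus at most $D+F$ flagged blocks of each length. By (EC.4), an alarm from (3) implies (EC.3).

**Step 2: Large errors.** Fix a large constant $C_1$, independent of $c_\lambda$. Let $D^{\rm hi}$ be the part of $D$ from periods with $\delta_t^2>C_1\lambda^2/n_*$. Each such value lies in $\mathcal J_n=(C_1\lambda^2/n,\,2C_1\lambda^2/n]$ for some $n\in\{2,4,\dots,n_*\}$.

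Fix $n$. An unbroken block with $\delta_I^2\in\mathcal J_n$, $\iota_I=1$ and $F(I)\le1$ has
$$|M'+M''|\ge a_-|\delta_I|\sqrt n-C\ge2\lambda,$$
so it is flagged. At most $\rho^2T+1$ selected blocks are flagged. By (EC.4), the total number of flagged blocks is $\lesssim\rho T$.

Lemma EC.1(ii) removes the restriction $\iota_I=1$, so $\lesssim\rho T+K+F$ blocks have $\delta_I^2\in\mathcal J_n$. Every period with $\delta_t^2\in\mathcal J_n$ lies in one of these blocks, or in a broken or incomplete block. Such periods contribute at most $2C_1\lambda^2$ per block. Summing over $n$,
$$D^{\rm hi}\lesssim\rho T+K+F.\tag{EC.6}$$

**Step 3: Small errors.** Take $n=n_*$. Call a block *quiet* if $|M'|,|M''|\le\lambda^2/2$.

Given $\mathcal C_I$, the variables $S'-M'$ and $S''-M''$ are independent and uniformly sub-exponential. On a quiet block, clipping changes each mean by at most $Ce^{-c\lambda^2}$, so $|\bar U_I-M'M''|\le1/T$. On any other block, $D(I)+F(I)\ge c\lambda^4$ and $|\bar U_I|\le\lambda^4$. The first hypothesis of Lemma EC.4 follows, so an alarm from (4) implies (EC.3).

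Small errors contribute at most $C_1\lambda^2$ to $D(I)$. For large $c_\lambda$, at most $D^{\rm hi}+F$ blocks therefore fail to be quiet.

On a quiet unbroken block, (EC.5) gives $M'=\delta_IA'+O(\sqrt{F(I)})$, where $\iota_Ia_-\sqrt n/2\le A'\le a_+\sqrt n$. The same holds for $M''$. Put $q_I=n\delta_I^2\mathbb 1\{n\delta_I^2\le C_1\lambda^2\}$. Every block then satisfies $\bar U_I\ge c\iota_Iq_I-R_I$, where
$$R_I=C\sqrt{D(I)F(I)}+CF(I)+1/T+C\lambda^4\mathbb 1\{I\text{ is broken or not quiet}\}.$$

By Lemma EC.1(ii), $\sum q_I\lesssim\sum\iota_Iq_I+1$. Also $D-D^{\rm hi}\lesssim\sum q_I+K$. Lemma EC.4, (EC.6) and Cauchy–Schwarz now give
$$D\lesssim\sqrt{DF}+F+K+\rho T+\sqrt{T/(\rho n_*)}.$$
Solving for $D$ removes the term $\sqrt{DF}$. The last term is at most $C\{\sqrt{T/(\rho\ell)}+\rho T\}$. This proves Proposition 1 in Case I.

### C.3 Audit II

We show that when $\chi_t=0$, the conditional mean $\bar X_t$ of $X_t$ satisfies
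$$c\delta_t^2-Ce_t^2\le\bar X_t\le C(\delta_t^2+e_t^2).\tag{EC.7}$$
In II(a) this is immediate, because $\bar X_t=e_t^2+w^2\delta_t^2$.

In II(b), write $m=m_t$ and $b=b_t$. For $0<h\le w/3$ and $k=0,\dots,3$, let
$$\Delta_k(v,\beta)=h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj g(v+jh\beta).$$
On compact sets, $\Delta_k=\beta^kg^{(k)}(v)+O(h)$ in the $C^2$ norm. Define
$$\Psi=g''(m)\Delta_2-g'''(m)\Delta_3+A_1\Delta_1+A_0\Delta_0.$$
Choose $A_1$ so that $\partial_\beta\Psi(m,b)=0$, and then $A_0$ so that $\partial_v\Psi(m,b)=0$. Since $\partial_\beta\Delta_1=g'(v+h\beta)$ and $\Delta_0=g(v)$, both coefficients exist and are bounded uniformly in $h$, $m$ and $b$.

For $\beta\in[-C_\theta,-c_\beta]$,
$$\partial_\beta^2\Psi(m,\beta)=2g''(m)^2-6\beta g'''(m)^2+O(h).$$
By compactness, this is at least $c$ once $h$ is a small enough constant. Fix such an $h$, and define the bounded weights $c_j$ by $\Psi(v,\beta)=\sum_{j=0}^3c_jg(v+jh\beta)$.

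Then $\bar X_t=\Psi(m+e_t,\beta_t)-\Psi(m,b)$. The gradient of $\Psi$ vanishes at $(m,b)$, which gives the upper bound in (EC.7). For the lower bound, combine
$$\Psi(m,\beta_t)-\Psi(m,b)\ge c\delta_t^2,\qquad|\Psi(m+e_t,\beta_t)-\Psi(m,\beta_t)|\le C|e_t|(|e_t|+|\delta_t|).$$

In both subcases, $\mathbb P(|X_t|>x)\le Ce^{-c\sqrt x}$ conditionally. Clipping at $\lambda^4$ thus changes the mean by at most $1/T$. Apply Lemma EC.4 with $P_t=c(1-\chi_t)\delta_t^2$ and $R_t=Ce_t^2+1/T$. Lemma EC.1(ii) gives $D\lesssim\sum(1-\chi_t)\delta_t^2+1$. This proves Proposition 1 in Case II.

### C.4 Audit III

Here $W_t$ has conditional mean $\mu_t=w\sqrt\rho\,\delta_t/2$. Let $M'$ and $M''$ be the half-block sums of $\mu_t/\sqrt n$, and put $Z'=S'-M'$ and $Z''=S''-M''$. Let $M^0$ be $\sqrt n/2$ times the first value of $\mu_t$ in the block.

The three means are $O(\sqrt{\rho n})$, and $\rho n\le2$. By (EC.2), $|Z'|,|Z''|\le\lambda$. Decompose
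$$S'S''=M'M''+(M^0Z'+S'Z'')+Z'(M''-M^0).$$

Summed over blocks, the middle term is a martingale transform of $W_t-\mu_t$. Its squared coefficients sum to at most $C\lambda^2T/n$, so its size is at most $\lambda^2\sqrt{T/n}$.

On an unbroken block, the last term vanishes and $M'M''=w^2\rho D(I)/16$. On a broken block, the first term, the last term and $\rho D(I)$ are each $O(\lambda\sqrt{\rho n})$. The same bound on $\rho D(I)$ holds for the incomplete block. Hence
$$\Big|\sum S'S''-\frac{w^2}{16}\rho D\Big|\le\lambda^2\sqrt{T/n}+C\lambda K\sqrt{\rho n}.\tag{EC.8}$$
An alarm from (5) therefore implies (EC.3).

The sum in (5) overshoots its threshold by at most $C\lambda^2$, and $K\lesssim N$. For every length $n$ in use, (EC.8) thus gives
$$D\lesssim\rho T+\rho^{-1}\sqrt{T/n}+N\sqrt{n/\rho}.$$
Put $n_0=\sqrt{T/\rho}/N$.

- If $n_0\le2$, take $n=2$. The last two terms are $O(N\rho^{-1/2})$.
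- If $2<n_0\le2/\rho$, take $n\in(n_0/2,n_0]$. The last two terms are $O(N^{1/2}T^{1/4}\rho^{-3/4})$.
- If $n_0>2/\rho$, then $N<\sqrt{\rho T}$, and Lemma EC.3 gives $D\lesssim N/\rho\le N^{1/2}T^{1/4}\rho^{-3/4}$.

This completes the proof of Proposition 1. ∎

## D. Proof of the Lower Bounds

Let $p_0$ be the optimal price for $(\alpha^0,\beta^0)$, and put $u_t=p_t-p_0$. For $|\kappa|\le\kappa_0$, a small constant, let $\theta(\kappa)$ have linear predictor $\alpha^0+\beta^0p+\kappa(p-p_0)$.

Its marginal revenue at $p_0$ is $\kappa p_0g'(\alpha^0+\beta^0p_0)$. Its optimal price therefore lies at distance at least $2c_0|\kappa|$ from $p_0$, on the side given by the sign of $\kappa$. By (1) and Assumption 2:

- Under $\theta(\kappa)$, a period with $|u_t|\le c_0|\kappa|$ has regret at least $c\kappa^2$.
- At any price, the regrets under $\theta(\kappa_0)$ and $\theta(-\kappa_0)$ sum to at least $c$.
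- The one-period $\chi^2$ divergences between $\theta(\kappa)$ and $\theta(0)$, in either direction, are at most $C\kappa^2u_t^2$.

Write $R=R^\pi_\ell$ and $B=R(0)\le CT$. Let $\mathbb P_0$ be the law in the stationary market $\theta(0)$. By (1),
$$\mathbb E_0\sum_tu_t^2\le C_0B.\tag{EC.9}$$
The seller's random seed is included in its history throughout.

### D.1 Exogenous Changes

The first bound is the standard two-point argument, included for completeness.

**Lemma EC.5.** *$R(\Upsilon)\ge c\sqrt{(\Upsilon+1)T}$. In particular, $B\ge c\sqrt T$.*

**Proof.** Take $\Upsilon+1$ segments of length $n=\lfloor T/(\Upsilon+1)\rfloor$, and keep the last parameter in any remaining periods. On each segment, choose $\theta(0)$ or $\theta(\kappa)$ independently with equal probabilities, where $\kappa=\kappa_0n^{-1/4}$.

Condition on the history before a segment, and let $X$ be the sum of $u_t^2$ over it. If $X$ has mean at least $c_1\sqrt n$ under $\theta(0)$, the regret under $\theta(0)$ is at least $c\sqrt n$.

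Otherwise the Kullback–Leibler divergence from the law under $\theta(0)$ to the law under $\theta(\kappa)$ is at most $Cc_1$. For small $c_1$, Markov's and Pinsker's inequalities give $X\le c_0^2\kappa^2n/2$ with probability at least $1/2$ under $\theta(\kappa)$. On that event half the periods have $|u_t|\le c_0\kappa$, so the regret is at least $c\sqrt n$. Sum over segments. ∎

### D.2 Changes That React to Prices

**Lemma EC.6.** $R(\Upsilon)\ge c\min\{\Upsilon T/B,\ T/\sqrt{B\ell}\}$.

**Proof.** Put $M=\lfloor\min\{\Upsilon^2,B/\ell,T/\ell\}\rfloor$. The minimum in the lemma is at most $C\sqrt{M+1}\,T/B$. Since $R(\Upsilon)\ge B\ge c\sqrt T$, we may assume $\sqrt M\,T/B\ge C_2B$ for a large constant $C_2$. Then $M\ge4$ and $B^2/M\le CT/C_2^2$. Set
$$\kappa^2=\kappa_0^2M/B\le\kappa_0^2/\ell.$$

**Step 1: The market.** Cut time into slots of $\ell$ periods, and group consecutive slots into *spells*. At the end of each slot, check whether the current spell has $\kappa^2\sum u_t^2\ge1$ or length at least $T/M$. The first time this happens, let the spell last one more slot and then end it.

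The extra slot ensures reaction time $\ell$. Every spell has length at most $3T/M$ and satisfies $\kappa^2\sum u_t^2\le C$. The number of spells is at most $1+M+\kappa^2\sum_{t\le T}u_t^2$. By (EC.9), it exceeds $\bar M=C_3M$ with $\mathbb P_0$-probability at most $1/10$, for a large integer $C_3$.

Draw $\sigma_1,\dots,\sigma_{\bar M}$ independently from Bernoulli$(f)$, where $f=c_2/\sqrt M$. Spell $k\le\bar M$ uses $\theta(\sigma_k\kappa)$, and is *active* if $\sigma_k=1$. Later spells use $\theta(0)$. Call the resulting law $\mathbb P$.

**Step 2: Likelihood ratios.** Let $\Lambda_{k,t}$ be the likelihood ratio of $\theta(\kappa)$ to $\theta(0)$ for the demands in spell $k$ before period $t$. Let $\Lambda_k$ be its value for the whole spell, equal to one if the spell never starts.

For $j\in\{-1,2\}$, the process $\Lambda_{k,t}^j\exp(-C\kappa^2\sum u_i^2)$, with the sum over the same periods, is a $\mathbb P_0$-supermartingale. So $\Lambda_k^2$ and $\Lambda_k^{-1}$ have conditional means at most $C$ at the start of the spell.

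Hence $Y_k=\prod_{i\le k}(1-f+f\Lambda_i)$ is a mean-one martingale with $\mathbb E_0Y_{\bar M}^2\le(1+Cf^2)^{\bar M}$. For small $c_2$, Doob's inequality gives $\mathbb P_0(\min_{k\le\bar M}Y_k<1/2)\le1/10$.

Doob's inequality for $\Lambda_{k,t}^{-1}$ gives $\mathbb P_0(\min_t\Lambda_{k,t}<c_3)\le Cc_3$. For small $c_3$, the spells $k\le\bar M$ in which this occurs cover at most $T/10$ periods in expectation. The choice of $c_3$ does not depend on $c_2$.

**Step 3: Mispriced periods.** Under $\mathbb P_0$, the expected number of periods with $|u_t|>c_0\kappa$ is at most $CB/\kappa^2\le CB^2/M\le T/10$. Let $k(t)$ be the spell containing $t$, and let $A_t=\{k(t)\le\bar M,\ |u_t|\le c_0\kappa\}$.

Spell boundaries depend only on prices, so a change of measure gives
$$\sum_t\mathbb P(A_t,\ \sigma_{k(t)}=1)=f\sum_t\mathbb E_0\big[\mathbb 1_{A_t}Y_{k(t)-1}\Lambda_{k(t),t}\big]\ge f\cdot\frac{c_3}2\cdot\frac{6T}{10}.\tag{EC.10}$$
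The inequality discards the four exceptional sets of periods above, each of expected size at most $T/10$.

**Step 4: The number of changes.** Modify the market to keep only the first $j_0=\lfloor\Upsilon/2\rfloor$ active spells. It now belongs to $\mathcal M_\ell(\Upsilon)$, and it agrees with the original market until a further active spell begins.

By Markov's inequality, the original market has at most $(f\bar M)^2/j_0$ further active spells in expectation. Since $\sqrt M\le\Upsilon$, they cover at most $Cc_2fT$ periods in expectation. For small $c_2$, this is less than half the bound in (EC.10). Each remaining period counted in (EC.10) costs at least $c\kappa^2$. Thus $R(\Upsilon)\ge c\kappa^2fT\ge c\sqrt M\,T/B$. ∎

### D.3 Changes That React to Sales

**Lemma EC.7.** *Consider the linear probability model with $\ell=1$. There are constants $c_4,C_4$ with the following property. If $\Upsilon\ge C_4$, $f\in(0,1/2]$ and $\varepsilon\in[0,1]$ satisfy*
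$$\varepsilon f\sqrt B\le c_4,\qquad f\min\{B/\varepsilon,\sqrt{BT}\}\le c_4\Upsilon,$$
*then $R(\Upsilon)\ge cfT$. Here $B/0=\infty$.*

**Proof.** By Lemma EC.5, we may assume that $fT$ exceeds a large constant.

**Step 1: The market.** Use $\theta(\sigma_t\kappa_0)$ with $\sigma_t\in\{-1,0,1\}$. The purchase probability is $q_0(p_t)+\sigma_t\kappa_0u_t$, where $q_0(p)=\alpha^0+\beta^0p$. Let $\varpi^0=(f/2,1-f,f/2)$.

The market keeps track of $\varpi_t$, the conditional law of $\sigma_t$ given the seller's history. After period $t$ it computes the Bayes update $\varpi_t'$. This requires only $(p_t,y_t)$, not knowledge of the policy. It then acts as follows.

- If $\|\varpi_t'-\varpi^0\|_2<\varepsilon f/4$, it keeps its state, so that $\varpi_{t+1}=\varpi_t'$.
- Otherwise it *resets*: it moves its state according to a maximal coupling of $\varpi_t'$ and $\varpi^0$. Then $\varpi_{t+1}=\varpi^0$. Given the seller's history, the state changes with probability at most $\|\varpi_t'-\varpi^0\|_2$.

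In addition, cut time into stretches of length $\lceil c_5fT\rceil$. At the start of each stretch, the market draws a fresh state from $\varpi^0$ and sets $\varpi_t=\varpi^0$. At all times,
$$f/4\le\varpi_t(\pm1)\le3f/4,\qquad|\varpi_t(1)-\varpi_t(-1)|\le\varepsilon f/2.\tag{EC.11}$$

**Step 2: The regret is large.** By (EC.11), each period has conditional expected regret at least $cf$, whatever the price. Because of the fresh draws, this remains true given the states in earlier stretches.

Apply Lemma EC.1(ii) to the regrets of the stretches, with $x=\log10$. For small $c_5$, the total regret is at least $cfT$ with probability at least $0.9$.

**Step 3: The seller explores little.** Let $\tau$ be the first $t$ with $\sum_{i\le t}u_i^2>10C_0B$, and let $\tau=\infty$ if there is none. By (EC.9), $\mathbb P_0(\tau=\infty)\ge0.9$.

By (EC.11), the purchase probability given the seller's history differs from $q_0(p_t)$ by at most $\kappa_0\varepsilon f|u_t|/2$. The data observed before $\tau$ therefore have Kullback–Leibler divergence at most $C\varepsilon^2f^2B$ from their law under $\mathbb P_0$. These data and the seller's seed determine $\tau$. For small $c_4$, Pinsker's inequality gives $\mathbb P(\tau=\infty)\ge0.8$.

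**Step 4: The market switches rarely.** The vectors $d_t=(\varpi_t'-\varpi_t)\mathbb 1\{t<\tau\}$ are martingale differences. Bayes' rule and (EC.11) give $\|d_t\|_2\le Cf|u_t|$.

At a reset before $\tau$, the vector $\varpi_t'-\varpi^0$ is the sum of the $d_i$ since the last reset or fresh draw. By the triangle and Cauchy–Schwarz inequalities,
$$\sum_{\text{resets }t<\tau}\|\varpi_t'-\varpi^0\|_2\le Cf\sqrt{BT}.$$
For $t<\tau$, the conditional mean of $\|\varpi_t'-\varpi^0\|_2^2-\|\varpi_t-\varpi^0\|_2^2$ equals that of $\|d_t\|_2^2$. Summing over $t$ and telescoping gives
$$\mathbb E\sum_{\text{resets }t<\tau}\|\varpi_t'-\varpi^0\|_2^2\le\mathbb E\sum_t\|d_t\|_2^2\le Cf^2B.$$
Each norm on the left is at least $\varepsilon f/4$, so the norms have expected sum at most $CfB/\varepsilon$.

There are $O(1/f)$ fresh draws, each changing the state with probability $O(f)$. The expected number of changes before $\tau$ is therefore at most
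$$C+Cf\min\{B/\varepsilon,\sqrt{BT}\}\le\Upsilon/10,$$
for small $c_4$ and large $C_4$.

With probability at least $0.6$, we thus have $\tau=\infty$, at most $\Upsilon$ changes, and regret at least $cfT$. Freezing the state after its $\Upsilon$th change gives a market in $\mathcal M_1(\Upsilon)$ and leaves these paths unaltered. ∎

When $\varepsilon=0$, the seller's data in the unfrozen market have *exactly* the law $\mathbb P_0$. No test can distinguish that market from a stationary one.

### D.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The bound with $\Phi_\ell$ follows from $R(\Upsilon)\ge B$ and Lemmas EC.5 and EC.6.

Now take the linear probability model with $\ell=1$. If $\Upsilon<C_4$, then $\Upsilon T/B\le CB$. If $\Upsilon\le\sqrt B$, Lemma EC.6 gives $R(\Upsilon)\ge c\Upsilon T/B$. In either case the claim follows.

Otherwise apply Lemma EC.7 twice, with
$$(\varepsilon,f)=\Big(0,\ c\min\Big\{1,\frac\Upsilon{\sqrt{BT}}\Big\}\Big)\quad\text{and}\quad(\varepsilon,f)=\Big(\frac{B^{1/4}}{\sqrt\Upsilon},\ c\min\Big\{1,\frac{\sqrt\Upsilon}{B^{3/4}}\Big\}\Big).$$
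Both pairs satisfy its conditions. Together they give
$$R(\Upsilon)\ge c\min\Big\{T,\ \Upsilon\sqrt{T/B}+\sqrt\Upsilon\,T/B^{3/4}\Big\}.$$
Combine this with $R(\Upsilon)\ge B$ and Lemma EC.5. ∎

**Proof of Corollary 1.** Bounding the minimum in $\Phi_\ell$ by a geometric mean gives
$$\frac{\Phi_\ell(B,\Upsilon)}{\sqrt{(\Upsilon+1)T}}\le\frac B{\sqrt T}+1+\frac{\sqrt T}{B^{3/4}\ell^{1/4}}.$$
If $\ell\ge\sqrt T$, take $B=\sqrt T$; Lemma EC.5 supplies the lower bound. If $\ell<\sqrt T$ and $B\ge c\sqrt T$, the first and last terms are attained up to constants at $\Upsilon=0$ and $\Upsilon\asymp\sqrt{B/\ell}$. They balance at $B=T^{4/7}\ell^{-1/7}$, with value $(\sqrt T/\ell)^{1/7}$.

For $\Phi_{\rm lin}$ and $B\ge c\sqrt T$, the ratio is at most $C\{B/\sqrt T+(T/B)^{1/4}\}$. These terms are attained up to constants at $\Upsilon=0$ and $\Upsilon\asymp\sqrt{BT}$. They balance at $B=T^{3/5}$, with value $T^{1/10}$. Theorems 1 and 2 complete the proof. ∎
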